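\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bal}{\bar\alpha}
\newcommand{\bth}{\bar\theta}
\newcommand{\tO}{\tilde{O}}

\title{On the Exponential Cost of Adaptation Steps in\\ Model-Agnostic Meta-Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many trajectories are needed to find an $\eps$-first-order stationary point of the Model-Agnostic Meta-Reinforcement Learning objective when the policy is adapted by $\zeta$ stochastic policy gradient steps. Fallah, Georgiev, Mokhtari and Ozdaglar give a bound of order $16^\zeta\eps^{-4}$. Under their assumptions, we propose a method, Replay Meta-Reinforcement Learning (R-MRL), that needs $m^{2\zeta}\eps^{-2}+\eps^{-3}$ trajectories in any fixed dimension, for an explicit constant $m\le 3/2$. In arbitrary dimension $d$ it needs at most $d\,e^{\zeta}\eps^{-3}$. These bounds omit logarithms and polynomial factors in $\zeta$. We also prove a lower bound that is exponential in $\zeta$ and holds for every algorithm. It matches the term $m^{2\zeta}\eps^{-2}$, including the value of $m$, for scalar parameters with any horizon and for one-step episodes in any fixed dimension. In the remaining cases the two bases agree to first order in the inner stepsize.
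\end{abstract}

\section{Introduction}

An agent that meets many related tasks should be able to use its experience to learn a new one quickly. Model-Agnostic Meta-Learning (MAML) \cite{finn} pursues this goal by training an initial parameter from which a few gradient steps give a good model. In Reinforcement Learning (RL), each task is a Markov Decision Process (MDP), and the steps are computed from sampled trajectories.

Fallah, Georgiev, Mokhtari and Ozdaglar \cite{fgmo} gave the first convergence guarantee for this problem. Their SG-MRL method finds an $\eps$-first-order stationary point with $O(\eps^{-4})$ stochastic gradients. With $\zeta$ adaptation steps, their smoothness and variance parameters are both of order $4^\zeta$. The general form of their main result \cite[Theorems 1 and 4]{fgmo} therefore gives a total of order $16^\zeta\eps^{-4}$. They identify this exponential growth as the drawback of taking more steps \cite[Remark 2]{fgmo}. This raises the question of how much of the growth is due to the algorithm and how much is due to the problem.

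\medskip\noindent\textbf{Contributions.}
We show that the growth is governed by the \emph{mean} factor by which one inner step stretches a vector. This factor is at most an explicit number $m\le3/2$, although the worst-case factor can approach $2$. Our method, R-MRL, stores trajectories from a task and recombines them into many simulated runs of the inner loop. The variance of the resulting gradient estimate grows as $m^{2\zeta}$. Up to logarithms and polynomial factors in $\zeta$, R-MRL uses $m^{2\zeta}\eps^{-2}+\eps^{-3}$ trajectories in fixed dimension (Theorem~\ref{thm:upper}). Thus the base drops from $16$ to at most $9/4$, and the exponential multiplies $\eps^{-2}$ in place of $\eps^{-4}$. In arbitrary dimension the base is at most $e$, at the price of one factor of $d$.

We then prove that every algorithm needs $(1+\bal)^{2\zeta}\eps^{-2}$ trajectories, up to a polynomial in $\zeta$ (Theorem~\ref{thm:lower}). Here $\bal$ is an explicit functional of the simple random walk. We have $m=1+\bal$ if the parameter is scalar or if episodes have one step, and $m=1+\bal+O(\alpha^2)$ in general, where $\alpha$ is the inner stepsize. We know of no earlier lower bound, exponential in $\zeta$, for finding stationary points of this objective.

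\medskip\noindent\textbf{Related work.}
Tang \cite{tang} studies the same objective for $\zeta=1$ and improves the dependence on the inner batch size by accepting a bias. Beikmohammadi et al.\ \cite{beik} analyze a federated problem with one exact adaptation step. For several steps, Ji et al.\ \cite{ji} avoid exponential constants by taking an inner stepsize of order $1/\zeta$, and Liu et al.\ \cite{liu} bound the bias of common meta-gradient estimators. Gradients of unrolled computations are known to explode \cite{parmas,wang}. This alone does not make stationary points hard to find, since they may lie where the objective is well behaved. For single-task RL, variance reduction \cite{spider} gives the rate $\eps^{-3}$ \cite{shen,xu}; see \cite{paczolay} for weaker assumptions and lower bounds.

Several of our tools are borrowed. Simulating a learning algorithm from stored episodes by rejection sampling, with a correction that keeps the result unbiased, is due to Mandel et al.\ \cite{mandel}. Reusing one sample across a class of policies goes back to Kearns et al.\ \cite{kearns}. Our estimator is an incomplete multi-sample $U$-statistic \cite{hoeffding,blom}, and we aggregate its copies with the mean estimator of \cite{lm,hopkins}. The lower bound uses exponential tilting and Le Cam's two-point method.

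\section{Problem formulation}

We use the setting of \cite{fgmo}. Tasks $i$ are drawn from a distribution $p$. Task $i$ is an MDP with time steps $0,\dots,H$, reward function $r_i$, discount factor $\gamma\in[0,1)$ and policy $\pi_i(a|s;\theta)$, where $\theta\in\R^d$. Let $q_i(\tau;\theta)$ be the probability of the trajectory $\tau=(s_0,a_0,\dots,s_H,a_H)$. Define
\[
\MR_i^h(\tau):=\sum_{t=h}^H\gamma^tr_i(s_t,a_t),\qquad
g_i(\tau;\theta):=\sum_{h=0}^H\nabla\log\pi_i(a_h|s_h;\theta)\,\MR_i^h(\tau).
\]
The expected reward is $J_i(\theta):=\E[\MR_i^0(\tau)]$, and $\nabla J_i(\theta)=\E[g_i(\tau;\theta)]$, where $\tau\sim q_i(\cdot;\theta)$. As in \cite{fgmo}, we write expectations over trajectories as sums.

The inner loop starts at $\theta_0=\theta$. At step $t$ it draws a batch $\D_t$ of $D$ independent trajectories from $q_i(\cdot;\theta_t)$ and sets
\begin{equation}\label{eq:inner}
\theta_{t+1}=\theta_t+\frac{\alpha}{D}\sum_{\tau\in\D_t}g_i(\tau;\theta_t).
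\end{equation}
For $\zeta\ge1$, the meta-RL problem is
\[
\max_{\theta\in\R^d}\ V_\zeta(\theta):=\E\,[J_i(\theta_\zeta)],
\]
where the expectation is over the task and the batches.

An algorithm may draw tasks from $p$ and sample trajectories in a drawn task at parameters of its choice. It can evaluate the policy and its first two derivatives at any parameter. Its cost is the number of sampled trajectories, and each drawn task is charged at least one trajectory.

\subsection{Derivatives along the inner loop}

Draw one more batch $\D_\zeta$ at $\theta_\zeta$, and call $\xi=(i,\D_0,\dots,\D_\zeta)$ a \emph{record}. Let $Y(\xi)$ be the average of $\MR_i^0$ over $\D_\zeta$. For a fixed record, \eqref{eq:inner} makes $\theta_t$ a function of $\theta$. Its Jacobian $M_t$ satisfies $M_0=I$ and
\begin{equation}\label{eq:jac}
M_{t+1}=\Big(I+\frac\alpha D\sum_{\tau\in\D_t}A_i(\tau;\theta_t)\Big)M_t,\qquad
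A_i(\tau;\theta):=\sum_{h=0}^H\nabla^2\log\pi_i(a_h|s_h;\theta)\,\MR_i^h(\tau).
\end{equation}
The record has probability $Q_\theta(\xi):=p(i)\prod_{t=0}^\zeta\prod_{\tau\in\D_t}q_i(\tau;\theta_t)$, and its score is
\[
z(\xi;\theta):=\nabla_\theta\log Q_\theta(\xi)=\sum_{t=0}^\zeta M_t^\top z_t,\qquad
z_t:=\sum_{\tau\in\D_t}\sum_{h=0}^H\nabla\log\pi_i(a_h|s_h;\theta_t).
\]
Since $V_\zeta(\theta)=\sum_\xi Q_\theta(\xi)Y(\xi)$, we obtain
\begin{equation}\label{eq:grad}
\nabla V_\zeta(\theta)=\E_{\xi\sim Q_\theta}[Y(\xi)z(\xi;\theta)].
\end{equation}

\section{Meta-reinforcement learning with replay}

We first describe the method and then compare it with SG-MRL. Its parameters are set in Section~\ref{sec:theory}.

\subsection{Replaying the inner loop}

Fix a center $\bth$ and a radius $\Delta$. Let $\bar q_i$ be the average of $q_i(\cdot;\theta')$ over a finite set $\mathcal C$ of parameters. Suppose that
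\begin{equation}\label{eq:dom}
q_i(\tau;\theta')\le\Gamma\,\bar q_i(\tau)
\end{equation}
for every $\theta'$ that the inner loop can reach from the ball $\mathbb B(\bth,\Delta)$. The ratio $q_i/\bar q_i$ is computable because the initial and transition probabilities cancel.

A \emph{list} consists of $\ell$ independent pairs $(\tau,U)$, with $\tau\sim\bar q_i$ and $U$ independent and uniform on $[0,1]$. \emph{Reading} the list at $\theta'$ returns the first $\tau$ for which $U\le q_i(\tau;\theta')/(\Gamma\bar q_i(\tau))$. The read fails if there is no such pair. It returns a given $\tau$ with probability $\kappa\,q_i(\tau;\theta')$, where $\kappa:=1-(1-1/\Gamma)^\ell$ does not depend on $\theta'$.

An \emph{archive} at $\bth$ consists of a task $i\sim p$ and an array with rows $0,\dots,\zeta$ and $W$ columns. Each cell holds $D$ lists, and all lists are independent given $i$. A \emph{replay} chooses one cell in each row, uniformly and independently. Given $\theta\in\mathbb B(\bth,\Delta)$, it runs \eqref{eq:inner}, obtaining $\D_t$ by reading the lists in its cell of row $t$ at $\theta_t$. It succeeds if all $N:=(\zeta+1)D$ reads succeed.

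We store with each archive the cell choices of $n_{\rm rep}$ independent replays, and define
\begin{equation}\label{eq:est}
\tilde V(\theta):=\frac{1}{n_{\rm rep}\kappa^N}\sum Y(\xi),\qquad
\tilde\nabla V(\theta):=\frac{1}{n_{\rm rep}\kappa^N}\sum Y(\xi)z(\xi;\theta).
\end{equation}
The sums run over the records of the replays that succeed from $\theta$. One archive thus gives estimates on the whole ball without further sampling.

R-MRL moves on the grid $\mathcal G:=\frac{\beta}{4\sqrt d}\mathbb Z^d$, where $\beta$ is the outer step length.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: R-MRL.} Start with $\bth=0$.

\smallskip
\emph{Search phase (optional).} Repeat the following round.
\begin{enumerate}\itemsep0pt
\item Draw $n_0$ new archives at $\bth$. Let $\hat V$ be the average of their estimates $\tilde V$.
\item Let $\theta'$ maximize $\hat V$ over $\mathcal G\cap\mathbb B(\bth,\Delta)$.
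\item If $\hat V(\theta')\ge\hat V(\bth)+\eps\Delta/16$, set $\bth\gets\theta'$. Otherwise end the phase.
\end{enumerate}
\emph{Ascent phase.} Repeat the following round.
\begin{enumerate}\itemsep0pt
\item Draw $n_1$ new archives at $\bth$ and set $\theta\gets\bth$.
\item While $\|\theta-\bth\|\le\Delta/2$, combine the $n_1$ estimates $\tilde\nabla V(\theta)$ into $\hat g$ by the mean estimator of Lemma~\ref{lem:mean}. If $\|\hat g\|\le3\eps/4$, \textbf{return} $\theta$. Otherwise move $\theta$ to a grid point nearest to $\theta+\beta\hat g/\|\hat g\|$.
\item Set $\bth\gets\theta$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Comparing R-MRL with SG-MRL}

SG-MRL runs the inner loop once for each drawn task, so its variance involves the second moment of a product of $\zeta$ random matrices. In R-MRL, two replays rarely share a cell, and the variance involves the square of the first moment instead. Moreover, SG-MRL draws new data after each outer step, and its outer stepsize is exponentially small in $\zeta$. R-MRL keeps its data until it has moved a distance that does not depend on $\zeta$.

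\begin{remark}
In \cite{fgmo} the inner update is differentiated using the policy Hessian estimate, which is $A_i$ plus a rank-one term. With the batch held fixed, the Jacobian of $g_i$ is $A_i$, as in \eqref{eq:jac} and in \cite{tang}. Our proofs use no result of \cite{fgmo}, and we compare with its bounds as they are stated there.
\end{remark}

\section{Theoretical results}\label{sec:theory}

We keep the optimality criterion and the three assumptions of \cite{fgmo}.

\begin{definition}
A random vector $\theta_\eps$ is an $\eps$-first-order stationary point ($\eps$-FOSP) if $\E\|\nabla V_\zeta(\theta_\eps)\|\le\eps$.
\end{definition}

\begin{assumption}\label{a1}
All rewards lie in $[0,R]$.
\end{assumption}
\begin{assumption}\label{a2}
For all $i,s,a,\theta$, we have $\|\nabla\log\pi_i(a|s;\theta)\|\le G$ and $\|\nabla^2\log\pi_i(a|s;\theta)\|\le L$.
\end{assumption}
\begin{assumption}\label{a3}
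For all $i,s,a$, the map $\theta\mapsto\nabla^2\log\pi_i(a|s;\theta)$ is $\rho$-Lipschitz.
\end{assumption}

We use the constants
\[
R_0:=R\sum_{t=0}^H\gamma^t,\qquad R_1:=R\sum_{t=0}^H(t+1)\gamma^t,\qquad
\alpha_L:=\alpha LR_1,\qquad\alpha_G:=\alpha(H+1)G^2R_1.
\]
The stepsize condition of \cite{fgmo} is $\alpha\le1/\eta_H$, where $\eta_H:=((H+1)G^2+L)R/(1-\gamma)^2$. Since $\alpha_L+\alpha_G\le\alpha\eta_H$, it implies $\alpha_L\le1$, which is all we require.

Let $S_n$ be a sum of $n$ independent uniform signs, and write $x_+=\max\{x,0\}$. Our rates are expressed through
\begin{equation}\label{eq:m}
\bal:=\alpha LR\sum_{t=0}^H\gamma^t\,\E[(S_{t+1})_+],\qquad
m:=\begin{cases}1+\bal,&d=1,\\ 1+\min\{\alpha_L/2,\ \bal+\alpha_L^2/2\},&d\ge2.\end{cases}
\end{equation}
Since $\E[(S_n)_+]\le n/2$, we have $\bal\le\alpha_L/2$, with equality when $H=0$. In general $\bal$ is of order $\alpha LR\min\{H+1,(1-\gamma)^{-1}\}^{3/2}$.

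\subsection{Convergence of R-MRL}

Throughout this subsection, Assumptions~\ref{a1}--\ref{a3} hold and $\alpha_L\le1$. We begin with worst-case bounds of the kind used in \cite{fgmo}. They enter the trajectory count of R-MRL only through their logarithms.

\begin{lemma}\label{lem:smooth}
For every record, $z(\xi;\cdot)$ is bounded by $G_z$ and is $L_z$-Lipschitz, where
\[
G_z:=N(H+1)G(1+\alpha_L)^\zeta,\qquad L_z:=N(H+1)(L+\zeta\alpha\rho R_1G)(1+\alpha_L)^{2\zeta}.
\]
Moreover, $0\le V_\zeta\le R_0$, $\|\nabla V_\zeta\|\le R_0G_z$, and $\nabla V_\zeta$ is Lipschitz with parameter $L_V:=R_0(L_z+G_z^2)$.
\end{lemma}

An inner step cannot stretch a vector by $1+\alpha_L$ on every trajectory, because the expected Hessian of a log-probability is negative semidefinite. The next lemma quantifies this.

\begin{lemma}\label{lem:expand}
Let $\D$ be a batch of $D$ trajectories from $q_i(\cdot;\theta)$. For every $v\in\R^d$,
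\[
\E\Big\|\Big(I+\frac\alpha D\sum_{\tau\in\D}A_i(\tau;\theta)\Big)v\Big\|\le m\|v\|.
\]
\end{lemma}

We now set
\[
\Delta:=\frac1{(H+1)G},\qquad\Gamma:=e\cdot\min\big\{e^{\alpha_G\zeta},\ (3+2\alpha_G\zeta)^d\big\},
\]
together with $\ell:=\lceil\Gamma\log(2N)\rceil$, $W:=4(\zeta+1)$ and $n_{\rm rep}:=\lceil(1+\alpha_L)^{2\zeta}\rceil$.

\begin{proposition}\label{prop:var}
For every center $\bth$, there is a set $\mathcal C$, the same for all tasks, for which \eqref{eq:dom} holds. For every $\theta\in\mathbb B(\bth,\Delta)$, the estimates \eqref{eq:est} then satisfy the following.

\textbf{i)} $\E\tilde V(\theta)=V_\zeta(\theta)$, $\E\tilde\nabla V(\theta)=\nabla V_\zeta(\theta)$, and $0\le\tilde V(\theta)\le2R_0$.

\textbf{ii)} For every unit vector $v$,
\[
\E\langle\tilde\nabla V(\theta),v\rangle^2\le\sigma^2:=26(\zeta+1)^2D(H+1)G^2R_0^2\,m^{2\zeta}.
\]
\end{proposition}

Our main upper bound follows. The notation $\tO$ hides a universal constant and a polylogarithmic factor in $d$, $\zeta$, $D$, $K$, $L/G^2$ and $\alpha\rho R_1/G$, with $K$ as defined below.

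\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and $\alpha_L\le1$. Let $0<\eps\le GR_0$ and $K:=(H+1)GR_0/\eps$. Run R-MRL with $\beta=\eps/(4L_V)$ and with the sample sizes and cutoffs of Appendix~\ref{app:upper}. Its output satisfies $\E\|\nabla V_\zeta(\theta_\eps)\|^2\le\eps^2$. The number of trajectories is at most
\begin{align*}
&\tO\Big(d\,\zeta^3D\,\Gamma\,\big(\zeta^2D\,m^{2\zeta}K^2+K^3\big)\Big)&&\text{with the search phase,}\\
&\tO\big(d\,\zeta^5D^2\,\Gamma\,m^{2\zeta}K^3\big)&&\text{without it.}
\end{align*}
\end{theorem}

For fixed $d$, the factor $\Gamma$ is polynomial in $\zeta$. For any $d$, the bound $m^2\le e^{\alpha_L}$ gives $\Gamma m^{2\zeta}\le e^{1+\alpha\eta_H\zeta}$. This proves the next corollary.

\begin{corollary}\label{cor:upper}
Let $\alpha\le1/\eta_H$ as in \cite{fgmo}, and regard $D,H,\gamma,G,L,R$ as constants. Then R-MRL finds an $\eps$-FOSP

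\textbf{i)} with $\zeta^{O(1)}\,\tO(m^{2\zeta}\eps^{-2}+\eps^{-3})$ trajectories for fixed $d$, where $m^2\le9/4$;

\textbf{ii)} with $\tO(d\,\zeta^5e^{\alpha\eta_H\zeta}\eps^{-3})$ trajectories for every $d$, even without the search phase.
\end{corollary}

The base $16$ in \cite{fgmo} arises from replacing $1+\alpha\eta_H$ by $2$. The improvement does not come from undoing this simplification, since $e^{\alpha\eta_H\zeta}\le(1+\alpha\eta_H)^{3\zeta/2}$, which should be compared with $(1+\alpha\eta_H)^{4\zeta}$.

\begin{remark}
Theorem~\ref{thm:upper} counts trajectories. The search phase enumerates a grid, so its running time is exponential in $d$. The version in Corollary~\ref{cor:upper}(ii) can be run with $\mathcal C=\{\bth\}$. Its running time is $2^{O(\zeta)}$ times a polynomial in the other parameters, as for SG-MRL.
\end{remark}

The bound of \cite{fgmo} has no factor of $d$. To cover very large $d$ as well, we record what a direct application of SPIDER \cite{spider,xu} to \eqref{eq:grad} gives.

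\begin{proposition}\label{prop:free}
For $0<\eps\le GR_0$, an $\eps$-FOSP can be found with $O(NR_0^2G_zL_V\eps^{-3})$ trajectories. This number does not depend on $d$ and is of order $\zeta^{O(1)}(1+\alpha_L)^{3\zeta}\eps^{-3}\le\zeta^{O(1)}8^\zeta\eps^{-3}$.
\end{proposition}

\subsection{A lower bound for all algorithms}

We next show that exponential growth is unavoidable, even if the MDPs are known and only their probabilities are not.

\begin{theorem}\label{thm:lower}
Fix $H\ge0$, $\gamma\in[0,1)$, $D\ge1$ and $L,R,\alpha>0$ with $\alpha_L\le1$. There are $c,C,\zeta_0>0$, depending only on these parameters, such that the following holds for $\zeta\ge\zeta_0$ and $0<\eps\le c\zeta^{-10}$. There exist five finite MDPs, with policies in dimension $d=1$ satisfying Assumptions~\ref{a1}--\ref{a3} for $R$, $L$, $G=C\zeta^{-2}$ and $\rho=C\zeta^5$, and two distributions $p^+,p^-$ on them, such that any algorithm that returns an $\eps$-FOSP under both distributions needs a budget of at least
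\[
c\,\zeta^{-16}\,(1+\bal)^{2\zeta}\,\eps^{-2}
\]
task draws, and hence of at least as many trajectories.
\end{theorem}

The instances extend to any $d$ by ignoring the other coordinates. For large $\zeta$ they satisfy Assumption~\ref{a2} with any fixed $G>0$. Combining the two theorems gives the following.

\begin{corollary}\label{cor:tight}
Fix $d,H,\gamma,D,G,L,R,\alpha$ with $\alpha_L\le1$, and let $\rho=C\zeta^5$. Let $T(\zeta,\eps)$ be the smallest budget of trajectories with which some algorithm finds an $\eps$-FOSP on every instance satisfying Assumptions~\ref{a1}--\ref{a3}. For large $\zeta$ and $m^{-2\zeta}\le\eps\le c\zeta^{-10}$,
\[
\zeta^{-O(1)}(1+\bal)^{2\zeta}\eps^{-2}\ \le\ T(\zeta,\eps)\ \le\ \zeta^{O(1)}m^{2\zeta}\eps^{-2}.
\]
The two bases are equal if $d=1$ or $H=0$. In all cases $m\le1+\bal+\alpha_L^2/2$.
\end{corollary}

\begin{remark}
The constant $\rho$ of the hard instances grows polynomially with $\zeta$. Theorem~\ref{thm:lower} therefore rules out any guarantee $b^\zeta\,\mathrm{poly}(\zeta,\rho,1/\eps)$ with $b<(1+\bal)^2$. Taking $H=\gamma=0$ and $\alpha LR$ just below $1$ shows that the number $9/4$ cannot be lowered under the condition $\alpha\le1/\eta_H$.
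\end{remark}

\section{Conclusion and future work}

We studied meta-RL with $\zeta$ stochastic adaptation steps. By replaying stored trajectories, R-MRL reduces the bound $16^\zeta\eps^{-4}$ of \cite{fgmo} to $m^{2\zeta}\eps^{-2}+\eps^{-3}$ in fixed dimension, up to logarithms and polynomial factors in $\zeta$. The first term is optimal up to such factors when $d=1$ or $H=0$.

Three questions remain open. For $d\ge2$ and $H\ge1$, we determine the optimal value of $m$ only to within $\alpha_L^2/2$. When $d$ grows with $\zeta$, we do not know whether the factor $\Gamma$ is necessary. Finally, our lower bound does not address the term $\eps^{-3}$, which dominates when $\eps<m^{-2\zeta}$.

\appendix

\section{Intermediate Results}

\subsection{Mean estimation}

We use the following published result.

\begin{lemma}[\cite{lm}; {\cite[Theorem 1.2]{hopkins}}]\label{lem:mean}
There is a universal constant $C$ such that, for $n\ge C\log(1/\delta)$, there is a polynomial-time estimator with the following property. Given $n$ independent copies of a random vector in $\R^d$ with covariance $\Sigma$, it estimates the mean with Euclidean error at most
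$C\big(\sqrt{\operatorname{Tr}\Sigma/n}+\sqrt{\|\Sigma\|\log(1/\delta)/n}\big)$
with probability at least $1-\delta$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Put $\bar R^h:=R\sum_{t=h}^H\gamma^t$, so that $0\le\MR_i^h\le\bar R^h$ and $\sum_h\bar R^h=R_1$. Then $\|g_i\|\le GR_1$, $\|A_i\|\le LR_1$, and $A_i(\tau;\cdot)$ is $\rho R_1$-Lipschitz. By \eqref{eq:jac}, $\|M_t\|\le(1+\alpha_L)^t$, and this also bounds the Lipschitz parameter of $\theta_t$. Hence
\[
\mathrm{Lip}(M_{t+1})\le(1+\alpha_L)\mathrm{Lip}(M_t)+\alpha\rho R_1(1+\alpha_L)^{2t},
\]
which gives $\mathrm{Lip}(M_t)\le t\alpha\rho R_1(1+\alpha_L)^{2t}$. Also, $\|z_t\|\le D(H+1)G$ and $\mathrm{Lip}(z_t)\le D(H+1)L(1+\alpha_L)^t$. Summing the resulting bounds on $M_t^\top z_t$ over $t$ gives $G_z$ and $L_z$.

Finally, $\sum_\xi\|\nabla Q_\theta(\xi)\|\le G_z$, so $\sum_\xi|Q_\theta(\xi)-Q_{\theta'}(\xi)|\le G_z\|\theta-\theta'\|$. The claims on $V_\zeta$ follow from \eqref{eq:grad} and $0\le Y\le R_0$. \qed

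\section{Proof of Lemma~\ref{lem:expand}}

By the triangle inequality, it suffices to treat $D=1$ and $\|v\|=1$. Write $A=A_i(\tau;\theta)$, $B_h:=\nabla^2\log\pi_i(a_h|s_h;\theta)/L$ and $b_h:=v^\top B_hv\in[-1,1]$. Differentiating $\sum_a\pi_i(a|s;\theta)=1$ twice gives
\[
\sum_a\pi_i\nabla^2\log\pi_i=-\sum_a\pi_i\nabla\log\pi_i\nabla\log\pi_i^\top\preceq0.
\]
Hence
\begin{equation}\label{eq:fisher}
\E[b_h\mid s_0,a_0,\dots,s_h]\le0.
\end{equation}

\noindent\textbf{The bound $1+\alpha_L/2$.}
Put $x_h:=(1+b_h)/2\in[0,1]$. Then $\|v+\alpha_LB_hv\|^2\le1+2\alpha_Lb_h+\alpha_L^2$. Since $\alpha_L\le1$,
\[
(1+\alpha_Lx_h)^2-(1+2\alpha_Lb_h+\alpha_L^2)=\alpha_L(1-x_h)\big(2-\alpha_L(1+x_h)\big)\ge0.
\]
Thus $\|v+y\alpha_LB_hv\|\le1+\alpha_Lx_h$ for $y=1$. The same holds for $y=0$, and by convexity for all $y\in[0,1]$. Omitting terms with $\bar R^h=0$, we have the convex combination
\[
I+\alpha A=\sum_h\frac{\bar R^h}{R_1}\Big(I+\frac{\MR_i^h(\tau)}{\bar R^h}\,\alpha_LB_h\Big).
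\]
By \eqref{eq:fisher}, $\E x_h\le1/2$. Therefore $\E\|v+\alpha Av\|\le1+\alpha_L/2$.

\medskip\noindent\textbf{The bounds involving $\bal$.}
Exchanging the order of summation gives
\[
v^\top Av=L\sum_{t=0}^H\gamma^tr_i(s_t,a_t)\sum_{h\le t}b_h\le LR\sum_{t=0}^H\gamma^t\Big(\sum_{h\le t}b_h\Big)_+.
\]
If $F$ is convex and nondecreasing, then
\[
F(x+b_h)\le\frac{F(x+1)+F(x-1)}2+b_h\,\frac{F(x+1)-F(x-1)}2.
\]
For $x=\sum_{k<h}b_k$, the last term has nonpositive conditional mean by \eqref{eq:fisher}. The first term is again convex and nondecreasing in $x$. Starting from $F(x)=x_+$ and applying this for $h=t,t-1,\dots,0$, we get $\E(\sum_{h\le t}b_h)_+\le\E(S_{t+1})_+$. Hence $\alpha\E[v^\top Av]\le\bal$.

If $d=1$, then $1+\alpha A\ge0$, so $\E|1+\alpha A|\le1+\bal$. For any $d$, Jensen's inequality gives
\[
\E\|v+\alpha Av\|\le(1+2\bal+\alpha_L^2)^{1/2}\le1+\bal+\alpha_L^2/2.
\]
This completes the proof. \qed

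\section{Proof of Proposition~\ref{prop:var}}

\noindent\textbf{The set $\mathcal C$.}
An inner step has length at most $\alpha GR_1=\alpha_G\Delta$. All reachable parameters therefore lie in $\mathbb B(\bth,(1+\alpha_G\zeta)\Delta)$. By Assumption~\ref{a2},
\[
q_i(\tau;\theta')\le e^{\|\theta'-\theta''\|/\Delta}\,q_i(\tau;\theta'').
\]
So $\mathcal C=\{\bth\}$ gives \eqref{eq:dom} with constant $e^{1+\alpha_G\zeta}$. A maximal $\Delta$-separated subset of the reachable ball has at most $(3+2\alpha_G\zeta)^d$ points, by comparing volumes. It gives \eqref{eq:dom} with constant $e|\mathcal C|$. We take the better of the two choices.

\medskip\noindent\textbf{Proof of (i).}
Each read in a replay uses a different list. Hence the replay succeeds with record $\xi$ with probability $\kappa^NQ_\theta(\xi)$. Together with \eqref{eq:grad}, this proves that both estimates are unbiased. Since $\kappa\ge1-1/(2N)$, we have $\kappa^N\ge1/2$, and so $\tilde V\le2R_0$.

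\medskip\noindent\textbf{Proof of (ii).}
For the analysis only, let a replay continue after a failed read by substituting a fresh independent trajectory from $q_i(\cdot;\theta_t)$. Every read then has exactly the law $q_i(\cdot;\theta_t)$. Put
\[
x_t:=\|M_tv\|,\qquad w_t:=|\langle z_t,M_tv\rangle|,\qquad\sigma_0^2:=D(H+1)G^2.
\]
The quantity $\langle\tilde\nabla V(\theta),v\rangle$ is an average of $n_{\rm rep}$ terms, one for each replay. Each term is at most $2R_0\sum_tw_t$ in absolute value.

Fix two distinct replays, and mark the quantities of the second with primes. Let $\F_t$ be generated by the task, the rows before $t$, and the cell choices and substitutes of both replays in those rows. Then $x_t$ and $x_t'$ are $\F_t$-measurable. Given $\F_t$, the quantity $\langle z_t,M_tv\rangle$ is a sum of $D(H+1)$ martingale differences bounded by $Gx_t$. Thus
\begin{equation}\label{eq:w}
\E[w_t^2\mid\F_t]\le\sigma_0^2x_t^2.
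\end{equation}

Now condition on $\F_t$ and on the two cell choices in row $t$. If the cells differ, the two batches are independent, and Lemma~\ref{lem:expand} applies to each. The cells coincide with probability $1/W$. In that case we use $x_{t+1}\le2x_t$ and $x'_{t+1}\le2x_t'$. Therefore
\[
\E[x_{t+1}x'_{t+1}\mid\F_t]\le\Big(m^2+\frac4W\Big)x_tx_t'\le m^2\Big(1+\frac1{\zeta+1}\Big)x_tx_t'.
\]
It follows that $\E[x_tx_t']\le e\,m^{2t}$ for $t\le\zeta$.

By \eqref{eq:w} and the conditional Cauchy--Schwarz inequality, $\E[w_tw_t']\le e\sigma_0^2m^{2t}$. For $t<u\le\zeta$, \eqref{eq:w} and Lemma~\ref{lem:expand} give
\[
\E[w_u'\mid\F_{t+1}]\le\sigma_0m^{u-t-1}x'_{t+1}\le2\sigma_0m^{u-t-1}x_t'.
\]
Since $w_t$ is $\F_{t+1}$-measurable, we obtain
\[
\E[w_tw_u']\le2\sigma_0^2m^{u-t-1}\E[x_tx_t']\le2e\sigma_0^2m^{2\zeta}.
\]
The case $u<t$ is symmetric. For a single replay, \eqref{eq:w} gives $\E(\sum_tw_t)^2\le(\zeta+1)^2\sigma_0^2(1+\alpha_L)^{2\zeta}$. Expanding the square of the average,
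\[
\E\langle\tilde\nabla V(\theta),v\rangle^2\le4R_0^2(\zeta+1)^2\sigma_0^2\Big(\frac{(1+\alpha_L)^{2\zeta}}{n_{\rm rep}}+2e\,m^{2\zeta}\Big)\le\sigma^2,
\]
because $4(1+2e)<26$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\noindent\textbf{Parameters.}
Note that $K=R_0/(\eps\Delta)\ge1$. The condition $\eps\le GR_0$ also gives $\beta\le\Delta/4$ and $\eps\le\sigma$. A ball of radius $\Delta$ contains at most $P:=(1+8\sqrt d\,\Delta/\beta)^d$ grid points. For a large universal constant $C$, set
\[
\delta:=\frac{\eps^2}{8R_0^2G_z^2},\qquad\iota:=\log\frac{42KP}{\delta},\qquad
n_0:=\lceil CK^2\iota\rceil,\qquad n_1:=\lceil C\sigma^2\iota/\eps^2\rceil.
\]
Then $\iota\ge d$, and Lemma~\ref{lem:smooth} gives $\iota=\tO(d\zeta)$.

With the search phase, we allow at most $32K+1$ search rounds and one ascent round. Without it, we allow at most $8K+1$ ascent rounds. In both cases we allow at most $3R_0/(\beta\eps)$ ascent steps. If the algorithm would exceed a limit, it returns its current point.

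\medskip\noindent\textbf{The good event.}
Each round uses new archives. Condition on the past, and apply Proposition~\ref{prop:var} at each grid point of the current ball. In a search round we use Hoeffding's inequality. In an ascent round we use Lemma~\ref{lem:mean}, with $\|\Sigma\|\le\sigma^2$ and $\operatorname{Tr}\Sigma\le d\sigma^2$. By a union bound, with probability at least $1-\delta$,
\[
|\hat V-V_\zeta|\le\eps\Delta/64\quad\text{in search rounds},\qquad
\|\hat g-\nabla V_\zeta\|\le\eps/8\quad\text{in ascent rounds},
\]
at all these grid points. Since the event covers the whole grid in each ball, it also covers adaptively chosen points. We now work on this event.

\medskip\noindent\textbf{The ascent phase.}
Consider a step from $\theta$ to $\theta^+$. It is taken only if $\|\hat g\|>3\eps/4$. The rounding error is at most $\beta/8$, so $\|\theta^+-\theta\|\le9\beta/8$. By smoothness,
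\begin{align*}
V_\zeta(\theta^+)-V_\zeta(\theta)
&\ge\beta\Big(\|\hat g\|-\frac\eps8\Big)-\frac\beta8\Big(\|\hat g\|+\frac\eps8\Big)-\frac{L_V}2\Big(\frac{9\beta}8\Big)^2\\
&\ge\Big(\frac{33}{64}-\frac{81}{512}\Big)\beta\eps\ \ge\ \frac{\beta\eps}3\ \ge\ \frac\eps4\|\theta^+-\theta\|.
\end{align*}
Since $0\le V_\zeta\le R_0$, the limit on steps is not exceeded. A round that does not return ends at a grid point $\theta$ with $\Delta/2<\|\theta-\bth\|\le\Delta/2+9\beta/8\le\Delta$. Summing over its steps gives
\begin{equation}\label{eq:exit}
V_\zeta(\theta)>V_\zeta(\bth)+\eps\Delta/8.
\end{equation}
There can be at most $8K$ such rounds.

\medskip\noindent\textbf{The search phase.}
Each move of the center raises $V_\zeta$ by at least $\eps\Delta/32$, so there are at most $32K$ moves. When the phase ends, every grid point $\theta\in\mathbb B(\bth,\Delta)$ satisfies $V_\zeta(\theta)\le V_\zeta(\bth)+3\eps\Delta/32$. This excludes \eqref{eq:exit}, so the first ascent round returns.

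\medskip\noindent\textbf{Conclusion.}
On the good event no limit is exceeded, and the output has $\|\nabla V_\zeta\|\le7\eps/8$. Hence
\[
\E\|\nabla V_\zeta(\theta_\eps)\|^2\le\tfrac{49}{64}\eps^2+\delta R_0^2G_z^2\le\eps^2.
\]
An archive contains $(\zeta+1)WD\ell=\tO(\zeta^2D\Gamma)$ trajectories. The algorithm draws $O(Kn_0+n_1)$ archives with the search phase and $O(Kn_1)$ without it. Since $\sigma^2/\eps^2=O(\zeta^2Dm^{2\zeta}K^2)$, both bounds follow. \qed

\section{Proof of Proposition~\ref{prop:free}}

Let $\beta=\eps/(4L_V)\le1/G_z$ and $k:=\lceil R_0G_z/\eps\rceil$. For $\|\theta-\theta'\|\le\beta$ and $\xi\sim Q_\theta$, the vector
\begin{equation}\label{eq:diff}
Y(\xi)\Big(z(\xi;\theta)-\frac{Q_{\theta'}(\xi)}{Q_\theta(\xi)}z(\xi;\theta')\Big)
\end{equation}
has mean $\nabla V_\zeta(\theta)-\nabla V_\zeta(\theta')$. The ratio differs from $1$ by at most $2G_z\beta$. Hence the norm of \eqref{eq:diff} is at most $R_0(L_z+2G_z^2)\beta\le\eps/2$.

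Iterate $\theta^{j+1}=\theta^j+\beta v_j/\|v_j\|$, with no move if $v_j=0$. When $k$ divides $j$, let $v_j$ be the average of $32k^2$ independent copies of $Yz$ at $\theta^j$. Otherwise add to $v_{j-1}$ the average of $8k$ independent copies of \eqref{eq:diff} at $(\theta^j,\theta^{j-1})$. Between resets the error is a martingale, so $\E\|v_j-\nabla V_\zeta(\theta^j)\|^2\le\eps^2/32+\eps^2/32$. By smoothness,
\[
V_\zeta(\theta^{j+1})-V_\zeta(\theta^j)\ge\beta\big(\|\nabla V_\zeta(\theta^j)\|-2\|v_j-\nabla V_\zeta(\theta^j)\|-\eps/8\big).
\]
Let $n:=\lceil3R_0/(\beta\eps)\rceil\ge k$. A uniformly chosen iterate among the first $n$ has expected gradient norm at most $\eps/3+\eps/2+\eps/8\le\eps$. The method uses $O(nk)$ records of $N$ trajectories each. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We construct a periodic objective whose derivative is small only in tiny windows. In each window, two tasks have exponentially large derivatives that must cancel. Finding a stationary point then requires an exponentially accurate estimate of the task probabilities.

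Rescaling $\theta$ by $\sqrt L$ and the rewards by $R$ replaces $\alpha$ by $\alpha LR$ and changes gradients by a constant factor. We may therefore take $L=R=1$. Constants in this appendix depend only on $H,\gamma,D,\alpha$ and may change from line to line, and $\zeta$ is large. We write $x\vee y=\max\{x,y\}$ and set
\[
w:=\zeta^{-2},\qquad\omega:=\zeta^{-4},\qquad\nu:=\zeta^{-5},\qquad p_0:=(1-1/\zeta)/2.
\]

\subsection{A family of tasks}

A task is specified by a distribution on at most two smooth $2\pi$-periodic functions $u$ satisfying
\begin{equation}\label{eq:u}
0\le u=O(w),\qquad|u'|=O(w),\qquad|u''|\le1,\qquad|u'''|=O(\zeta^5).
\end{equation}
The initial state of each episode selects $u$ from this distribution. The actions $+1$, $-1$ and $\mathsf{stop}$ have probabilities
\[
p_0e^{u(\theta)},\qquad p_0e^{-u(\theta)},\qquad1-2p_0\cosh u(\theta).
\]
The state stores $u$, the time, and the sum of the past actions. The action $\mathsf{stop}$ leads to an absorbing state whose policy does not depend on $\theta$. The reward at time $t$ is $1$ if none of $a_0,\dots,a_t$ is $\mathsf{stop}$ and their sum is positive. It is $0$ otherwise.

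For $x=O(w)$, the first three derivatives of $\log(1-2p_0\cosh x)$ are $O(1/\zeta)$, $O(\zeta)$ and $O(1)$, respectively. By the chain rule and \eqref{eq:u}, Assumptions~\ref{a1}--\ref{a3} hold with $L=R=1$, $G=O(\zeta^{-2})$ and $\rho=O(\zeta^5)$.

The actions $\pm1$ have scores $\pm u'(\theta)$. Hence $\alpha g(\tau;\theta)=\lambda u'(\theta)$, where
\[
\lambda:=\alpha\sum_{t=0}^H\gamma^t(a_0+\dots+a_t)_+\,\mathbf 1\{\text{no }\mathsf{stop}\text{ up to time }t\}\in[0,\alpha_L]\subseteq[0,1].
\]
Let $\Pb_x$ be the law of $\lambda$ when $u(\theta)=x$. We use three facts for $0\le x=O(w)$.
\begin{enumerate}
\item[(F1)] The masses of $\Pb_x$ and $\Pb_0$ agree up to a factor $1+O(w)$, since the action probabilities do.
\item[(F2)] $\E_0\lambda=\bal(1-O(1/\zeta))$. Indeed, a stop has probability $O(1/\zeta)$, and given no stop the actions are uniform signs.
\item[(F3)] $0\le\partial_x\Pb_x(\lambda>y)=O(1)$ for every $y$. To see this, draw $H+1$ independent actions and ignore those after the first stop. Then $\lambda$ is nondecreasing in each action for the order $\mathsf{stop}<-1<+1$. The law of an action is stochastically increasing in $x\ge0$, since $p_0e^x$ and $2p_0\cosh x$ are increasing. The action probabilities also have bounded derivatives.
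\end{enumerate}
Let $j_0:=\E_0\lambda/\alpha$, which is of constant order. By (F1), the expected reward satisfies
\begin{equation}\label{eq:J}
J'(\theta)=j_0\,\E_u[(1+O(w))\,u'(\theta)].
\end{equation}

An inner step maps $\theta$ to $\theta^+=\theta+\frac1D\sum_{k=1}^D\lambda_ku_k'(\theta)$, where $(u_k,\lambda_k)$ belongs to the $k$th episode. Let $\theta^+_{k,y}$ be this point with $\lambda_k$ replaced by $y$. For a smooth function $F$, we have $\E_xF(\lambda)=F(0)+\int_0^1F'(y)\Pb_x(\lambda>y)\,dy$. Applying this to each episode gives $\frac{d}{d\theta}\E f(\theta^+)=\LL f'(\theta)$, where
\begin{equation}\label{eq:L}
\begin{split}
\LL F(\theta):={}&\E\Big[\Big(1+\frac1D\sum_k\lambda_ku_k''(\theta)\Big)F(\theta^+)\Big]\\
&+\frac1D\sum_k\E\Big[u_k'(\theta)^2\int_0^1F(\theta^+_{k,y})\,\partial_x\Pb_x(\lambda>y)\big|_{x=u_k(\theta)}\,dy\Big].
\end{split}
\end{equation}
By the Markov property, the $\zeta$-step objective of the task has derivative $\LL^\zeta J'$.

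By \eqref{eq:u} and (F3), $\LL$ is a nonnegative kernel, and its second part has mass $O(w^2)$. It evaluates $F$ only at points $\theta+\frac1D\sum_ky_ku_k'(\theta)$ with $y_k\in[0,1]$. In particular, $\LL^\zeta J'(\theta)$ involves only points within $O(1/\zeta)$ of $\theta$.

\subsection{The product of the expansion factors}

Let $Z_t$ be a product of $t$ independent copies of $1+\bar\lambda$, where $\bar\lambda$ is the average of $D$ independent draws from $\Pb_0$. For $y\ge1$, define
\[
\Phi_t(y):=\E\min\{Z_t,y\},\qquad\psi_t(y):=y\,\Pb(Z_t\ge y).
\]
We drop the subscript when $t=\zeta$. We have $\Phi\ge1$ and $\Phi\ge\psi$. For $y\ge2$,
\begin{equation}\label{eq:Phi}
\Phi(y)-\Phi(y/2)\ge\psi(y)/2,\qquad\Phi(y/2)\ge\Phi(y)/2.
\end{equation}

\begin{lemma}\label{lem:tilt}
There is $y_*\ge2$ such that $\psi(y)\ge c\zeta^{-1/2}\Phi(y)$ for all $y\in[1,y_*]$, and $\Phi(y_*)\ge c\zeta^{-1/2}(1+\bal)^\zeta$.
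\end{lemma}

\begin{proof}
For $s\in[0,1]$, tilt the law by the density $Z^s/\E Z^s$. Let $\log y_s$ be the tilted mean of $\log Z$. Under the tilted law, $\log Z$ is a sum of $\zeta$ i.i.d.\ terms in $[0,\log2]$. Each term is $0$ with probability at least $c$, and is at least $\log(1+\alpha)$ with probability at least $c$. Its variance is therefore bounded below, uniformly in $s$ and $\zeta$.

By the Berry--Esseen theorem, the tilted probability of $y_s\le Z\le e^{C_1}y_s$ is at least $(cC_1-C)\zeta^{-1/2}$ when $\zeta\ge C_1^2$. Fix $C_1$ so that this is at least $\zeta^{-1/2}$. Removing the tilt gives
\begin{equation}\label{eq:tilt}
\psi(y_s)\ge c\zeta^{-1/2}y_s^{1-s}\,\E Z^s\ge c\zeta^{-1/2}\Phi(y_s),
\end{equation}
where we used $\min\{Z,y\}\le Z^sy^{1-s}$.

Set $y_*:=y_1$, which is at least $e^{c\zeta}$. By continuity in $s$, \eqref{eq:tilt} covers all $y\in[y_0,y_1]$. For $1\le y\le y_0$, it gives $\psi(y)\ge y\,\Pb(Z\ge y_0)\ge c\zeta^{-1/2}y\ge c\zeta^{-1/2}\Phi(y)$. Finally, the first inequality in \eqref{eq:tilt} at $s=1$ gives $\Phi(y_*)\ge c\zeta^{-1/2}\E Z$. By (F2), $\E Z\ge c(1+\bal)^\zeta$.
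\end{proof}

\subsection{Three basic tasks}

Fix a smooth function $\phi$ with $\phi(0)=0$ and $0\le\phi'\le1$. We require that $\phi'=1$ on $[-8,1]$, that $\phi'=0$ outside $(-9,2)$, and that $\phi'$ is nonincreasing on $[0,\infty)$. Fix also a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. On $[-\pi,\pi]$ define
\[
u_{\rm c}(\theta):=\chi(\theta)\int_0^\theta\nu\phi(x/\nu)\,dx,\qquad
u_{\rm r}(\theta):=w(1+\theta\chi(\theta)),\qquad
u_{\rm b}(\theta):=w(1+\cos\theta),
\]
and extend these functions periodically. They satisfy \eqref{eq:u}.

The \emph{step task} uses $u_{\rm r}$ with probability $w$ and $u_{\rm c}$ otherwise. The \emph{notch task} always uses $u_{\rm c}$. The \emph{background task} always uses $u_{\rm b}$. Let $f_{\rm s}$, $f_{\rm n}$ and $f_{\rm b}$ be the derivatives of their $\zeta$-step objectives, and put $k_0:=j_0w^2$.

\begin{lemma}\label{lem:prof}
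The following hold.

\textbf{i)} $f_{\rm s}\ge0$ on $[-1/4,1/4]$, and for $0<x\le1/4$,
\[
f_{\rm s}(x)\le k_0(1+C/\zeta)\,\Phi\Big(1\vee\frac{4\nu}x\Big),\qquad
f_{\rm s}(-x)\ge k_0(1-C/\zeta)\,\Phi\Big(1\vee\frac{8\nu}x\Big).
\]

\textbf{ii)} $\operatorname{sign}(x)f_{\rm n}(x)\ge c\nu\,\psi(1\vee\frac\nu{|x|})$ for $0<|x|\le1/4$.

\textbf{iii)} $f_{\rm s}$ and $f_{\rm n}$ are $O(w)$ for $1/6\le|\theta|\le\pi$ and vanish for $1\le|\theta|\le\pi$.

\textbf{iv)} $f_{\rm b}$ is odd, and $-f_{\rm b}(\theta)/\sin\theta\ge cw$ whenever $\sin\theta\ne0$.
\end{lemma}

\begin{proof}
In (i) and (ii), every point that occurs lies in $[-1/2,1/2]$, where $\chi=1$. Formally, step $t$ of each induction below is made on $|x|\le1/2-Cwt$. Call a batch \emph{regular} if all its episodes use $u_{\rm c}$. For a regular batch, the first part of \eqref{eq:L} at $x$ uses the point and the multiplier
\[
x^+=x+\bar\lambda\nu\phi(x/\nu),\qquad\mu=1+\bar\lambda\phi'(x/\nu)\in[1,1+\bar\lambda].
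\]
By (F1), replacing the law of $\bar\lambda$ by its law under $\Pb_0$ costs a factor $1+O(w)$.

\textbf{Proof of (i).} Since $\nu/w^2=1/\zeta$, \eqref{eq:J} gives $J'=k_0(1+O(1/\zeta))$ on $[-1/2,1/2]$. Thus $f_{\rm s}\ge0$ on $[-1/4,1/4]$, and it suffices to bound $\LL^\zeta1$.

For the upper bound, let $x>0$ and $y(x):=1\vee\frac{4\nu}x$. We claim that $\mu\,y(x^+)\le y(x)$ for a regular batch. If $x\ge2\nu$, then $\mu=1$ and $x^+\ge x$. If $x<2\nu$, then $x^+\le2x<4\nu$, and concavity of $\phi$ on $[0,\infty)$ gives $\mu\le x^+/x$. The claim follows in both cases. Consequently,
\[
\mu\,\Phi_t(y(x^+))\le\E_{Z_t}\min\{(1+\bar\lambda)Z_t,\ y(x)\}.
\]
The other batches and the second part of \eqref{eq:L} have total mass $O(w)$. They use only points $x'\ge x$, where $\Phi_t(y(x'))\le\Phi_{t+1}(y(x))$. By induction, $\LL^t1(x)\le(1+Cw)^t\,\Phi_t(y(x))$.

For the lower bound, let $x<0$ and $y(x):=1\vee\frac{8\nu}{|x|}$. We keep only the regular batches in the first part of \eqref{eq:L}, since the other contributions are nonnegative. If $|x|\le8\nu$, then $\mu=1+\bar\lambda$ and $x^+=\mu x$. Hence $\mu\,y(x^+)\ge y(x)$, and
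\[
\mu\,\Phi_t(y(x^+))\ge\E_{Z_t}\min\{(1+\bar\lambda)Z_t,\ y(x)\}.
\]
If $|x|>8\nu$, the same inequality holds because its right side is $1$. A batch is regular with probability at least $1-Dw$. By induction, $\LL^t1(x)\ge(1-Cw)^t\,\Phi_t(y(x))$.

\textbf{Proof of (ii).} For the notch task, $\LL$ keeps each side of $0$ invariant. Put $y(x):=1\vee\frac\nu{|x|}$. By \eqref{eq:J},
\[
\operatorname{sign}(x)J'(x)\ge c\nu\,\mathbf 1\{|x|\ge\nu\}=c\nu\,\psi_0(y(x)).
\]
If $|x|<\nu$, then $\mu=1+\bar\lambda$ and $y(x^+)=1\vee(y(x)/\mu)$. Since $Z_t\ge1$,
\[
\mu\,\psi_t(y(x^+))\ge y(x)\,\Pb_{Z_t}\big((1+\bar\lambda)Z_t\ge y(x)\big).
\]
This also holds if $|x|\ge\nu$, since then $y(x^+)=y(x)=1$. By induction, $\operatorname{sign}(x)\LL^tJ'(x)\ge c\nu(1-Cw)^t\,\psi_t(y(x))$.

\textbf{Proof of (iii).} From $1/6\le|\theta|\le\pi$, only points at distance at least $1/7$ from $2\pi\mathbb Z$ occur. At these points $J'$, $u_{\rm c}''$ and $u_{\rm r}''$ are $O(w)$, so $\LL$ has mass $1+O(w)$. This proves the bound. For $1\le|\theta|\le\pi$, we have $J'(\theta)=0$ and $\LL F(\theta)=F(\theta)$.

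\textbf{Proof of (iv).} The function $f_{\rm b}$ is odd because $u_{\rm b}$ is even. One application of $\LL$ moves $\theta$ by at most $w|\sin\theta|$. It therefore preserves the sign of $\sin\theta$ and multiplies its magnitude by at least $1-w$. The mass of $\LL$ is at least $1-w$, and $J'=-j_0(1+O(w))\,w\sin\theta$. The claim follows because $(1-w)^{2\zeta}\ge1/2$.
\end{proof}

\subsection{The two distributions}

Let $x_*:=\nu/y_*$, and let $\delta\in(0,1/2]$ be chosen below. The distributions $p^\pm$ are as follows.
\begin{itemize}\itemsep0pt
\item The background task has probability $1-4\omega$.
\item The step task, and the notch task translated to $\pi-x_*$, each have probability $\omega(1\pm\delta)$.
\item The step task reflected by $\theta\mapsto-\theta$, and the notch task translated to $\pi+x_*$, each have probability $\omega(1\mp\delta)$.
\end{itemize}
Translations and reflections commute with \eqref{eq:inner}. Hence the two objectives have derivatives $V_\pm'=B_0\pm\omega\delta B_1$, where
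\begin{align*}
B_0(\theta)&=(1-4\omega)f_{\rm b}(\theta)+\omega\big[f_{\rm s}(\theta)-f_{\rm s}(-\theta)+f_{\rm n}(\theta-\pi+x_*)+f_{\rm n}(\theta-\pi-x_*)\big],\\
B_1(\theta)&=f_{\rm s}(\theta)+f_{\rm s}(-\theta)+f_{\rm n}(\theta-\pi+x_*)-f_{\rm n}(\theta-\pi-x_*).
\end{align*}

\begin{lemma}\label{lem:dich}
There is $c_1>0$ such that every $\theta\in\R$ satisfies
\[
|B_0(\theta)|\ge\zeta^{-10}\qquad\text{or}\qquad|B_1(\theta)|\ge\Lambda:=c_1\zeta^{-6}(1+\bal)^\zeta.
\]
\end{lemma}

\begin{proof}
We work modulo $2\pi$ and use Lemmas~\ref{lem:tilt} and~\ref{lem:prof} throughout.

\emph{Case 1: $|\theta|\le1/4$.} The notch terms vanish. On this interval $B_0$ is odd and $B_1$ is even, so take $\theta=-x$ with $x\ge0$. Then $f_{\rm b}(\theta)\ge0$.

If $x\le8x_*$, then $B_1\ge f_{\rm s}(-x)\ge ck_0\Phi(y_*)\ge\Lambda$. At $x=0$ this holds by continuity.

If $8x_*<x\le4\nu$, put $y:=8\nu/x\in[2,y_*]$. By \eqref{eq:Phi},
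\[
f_{\rm s}(-x)-f_{\rm s}(x)\ge k_0\Big(\Phi(y)-\Phi(y/2)-\frac C\zeta\Phi(y)\Big)\ge k_0\Big(\frac c{\sqrt\zeta}-\frac C\zeta\Big)\Phi(y).
\]
Hence $B_0\ge c\omega k_0\zeta^{-1/2}\ge c\zeta^{-17/2}$.

If $4\nu<x\le1/4$, then $f_{\rm s}(x)\le2k_0$. Hence $B_0\ge cw\nu-2\omega k_0\ge c\zeta^{-7}-C\zeta^{-8}$.

\emph{Case 2: $\theta=\pi+x$ with $|x|\le1/5$.} The step terms vanish.

If $|x|\le x_*$, then $B_1=|f_{\rm n}(x+x_*)|+|f_{\rm n}(x-x_*)|$. One of the two arguments has absolute value in $[x_*,2x_*]$. Therefore, by \eqref{eq:Phi},
\[
B_1\ge c\nu\zeta^{-1/2}\Phi(y_*/2)\ge c\nu\zeta^{-1}(1+\bal)^\zeta\ge\Lambda.
\]

If $|x|>x_*$, the background term and both notch terms of $B_0$ have the sign of $x$. One notch argument has absolute value in $[x_*,1/4]$. Hence $|B_0|\ge c\omega\nu\zeta^{-1/2}=c\zeta^{-19/2}$.

\emph{Case 3: all other $\theta$.} Here $|\sin\theta|\ge\sin(1/5)$, so $|B_0|\ge cw-C\omega w$.

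For large $\zeta$, each lower bound on $|B_0|$ above is at least $\zeta^{-10}$.
\end{proof}

We now complete the proof. Let $\eps\le\zeta^{-10}/4$ and $\delta:=4\eps/(\omega\Lambda)$. Then $\delta\le c_1^{-1}(1+\bal)^{-\zeta}\le1/2$. By Lemma~\ref{lem:dich}, every $\theta$ satisfies
\begin{equation}\label{eq:sep}
|V_+'(\theta)|+|V_-'(\theta)|=2\max\{|B_0(\theta)|,\ \omega\delta|B_1(\theta)|\}\ge8\eps.
\end{equation}

Give the algorithm all five MDPs and the identity of every task it draws. It can then simulate trajectories by itself. With a budget of $n$ draws, its output $\hat\theta$ is a randomized function of $n$ independent samples from $p^+$ or $p^-$. We have
\[
\mathrm{KL}(p^+\|p^-)=4\omega\delta\log\frac{1+\delta}{1-\delta}\le16\omega\delta^2.
\]
If $n\le1/(32\omega\delta^2)$, Pinsker's inequality shows that the two laws of $\hat\theta$ are within $1/2$ in total variation. Integrating \eqref{eq:sep} against their common part gives
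\[
\E_{p^+}|V_+'(\hat\theta)|+\E_{p^-}|V_-'(\hat\theta)|\ge4\eps.
\]
So $\hat\theta$ fails to be an $\eps$-FOSP under at least one of the distributions. A successful algorithm must therefore have
\[
n>\frac1{32\omega\delta^2}=\frac{\omega\Lambda^2}{512\,\eps^2}\ge c\,\zeta^{-16}(1+\bal)^{2\zeta}\eps^{-2},
\]
as claimed. \qed

\end{document}
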